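\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\rme}{\mathrm{e}}

\begin{document}

\title{A Weyl law and a pollution threshold for adaptive BDDC algorithms for plane wave discretizations of Helmholtz equations with constant wave number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive BDDC algorithms for the weighted plane wave least-squares (PWLS) discretization have condition numbers controlled by a tolerance, but the size of their coarse problem has been known only from experiments. We determine this size as the constant wave number $\kappa$ tends to infinity. We treat a box in dimension $d=2,3$ with a fixed Cartesian partition, quasi-uniform unstructured meshes with $\kappa h$ bounded, well-distributed plane waves of order $q$ with $q+|\log\kappa h|=o(\log\kappa)$, and tolerances between a constant larger than one and $\kappa^{o(1)}$. The answer depends on the exponent $\gamma$ in $(\kappa h)^q/q!=\kappa^{-\gamma+o(1)}$. On an interface $F$ between two floating subdomains, deluxe scaling selects $\kappa^{d-2+\gamma+o(1)}$ primal unknowns if $0<\gamma\le1$. If $\gamma>1$ it selects $(c_d+o(1))\kappa^{d-1}|F|$, where $c_2=2/\pi$ and $c_3=1/(2\pi)$. In the second case, no choice of scalings and interface constraints can save a fixed fraction of the count on the hyperplane containing $F$ without polynomial growth of the condition number. The value $\gamma=1$ is also the pollution threshold: the relative $L^2$ error for an incident plane wave tends to zero if $\gamma>1$, and is at least $1-o(1)$ for most directions if $\gamma<1$. Finally, for fixed $\kappa h$, $\gamma>0$ and a logarithmic tolerance, multiplicity scaling makes a fixed fraction of all unknowns on $F$ primal.
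\end{abstract}

\begin{keyword}
Helmholtz equation, plane wave discretization, adaptive BDDC algorithm, coarse space dimension, Weyl law, pollution effect
\MSC[2020] 65N30 \sep 65F10 \sep 65N55
\end{keyword}

\maketitle

\section{Introduction}

Time-harmonic acoustic, electromagnetic and seismic waves are modelled by Helmholtz equations, whose discrete systems become very large at high wave numbers. Plane wave methods \cite{HMP} reduce the number of unknowns by using local solutions as basis functions. Among them, the least-squares method of Monk and Wang \cite{MW} and its weighted form (PWLS) \cite{HY} give Hermitian positive definite matrices, so that the domain decomposition theory of elliptic problems becomes available.

Balancing domain decomposition by constraints (BDDC) \cite{Do,LW} is a nonoverlapping preconditioner whose only global component is a coarse problem for the primal unknowns. For finite element Helmholtz systems it has been used with plane wave constraints \cite{LT}. Adaptive algorithms \cite{MS,KRR,KCW,PD} instead select the eigenvectors of local eigenproblems whose eigenvalues exceed a tolerance $\Theta$. Peng, Wang and Shu \cite{PWS} constructed such an algorithm for PWLS in two dimensions and proved the condition number bound $C\Theta$. The three-dimensional case was treated in \cite{PSWZ}. These bounds say nothing about how many eigenvectors are selected. In the experiments of \cite{PWS} the number grows with the wave number and becomes the bottleneck. With multiplicity scaling it is about $80\%$ of all interface unknowns, even in a constant medium.

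Counting propagating modes is a classical way to estimate the degrees of freedom of a wave field \cite{BF}. There are bounds for the ranks of Helmholtz Green's functions \cite{EZ} and for local $n$-widths \cite{MAS}. For Schwarz methods there are numerical studies of the size of spectral coarse spaces \cite{CDKN,GJZ} and sufficient conditions on the tolerance \cite{CDFGL}. These results do not determine the count in \cite{PWS}. Its eigenproblem measures how far discrete functions are from being exact solutions, so the answer depends on the numerical dissipation of the scheme. Such dissipation has been studied by dispersion analysis on lattices, for least-squares finite elements in \cite{GMO} and for plane wave discontinuous Galerkin methods in \cite{GH}.

The objective of this paper is to determine the number $N_F$ of primal unknowns that the eigenproblem of \cite{PWS,PSWZ} selects on an interface $F$. We consider a constant wave number $\kappa\to\infty$, a fixed Cartesian partition of a box in $\mathbb R^d$, $d=2,3$, and quasi-uniform meshes that need not be structured. The order $q$ of the plane wave space, the mesh size $h$ and the tolerance satisfy
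\[
\kappa h=O(1),\quad q+|\log\kappa h|=o(\log\kappa),\quad \frac{(\kappa h)^q}{q!}=\kappa^{-\gamma+o(1)},\quad 1<\Theta_0\le\Theta\le\kappa^{o(1)}.
\]
For deluxe scaling and an interface between two floating subdomains, we prove in Theorem~\ref{t:weyl} that
\[
N_F=\begin{cases}\kappa^{d-2+\gamma+o(1)},&0<\gamma\le1,\\[2pt] (c_d+o(1))\,\kappa^{d-1}|F|,&\gamma>1,\end{cases}
\qquad c_2=\frac2\pi,\quad c_3=\frac1{2\pi}.
\]
In two dimensions the second line means four primal unknowns per wavelength, independently of the mesh, the number of plane waves and the tolerance. Theorem~\ref{t:opt} shows that this count is optimal among all scalings and interface constraints, on every hyperplane of the partition that lies between two parallel ones.

The same exponent decides whether the discretization is accurate (Theorem~\ref{t:acc}). For $\gamma<1$ and most incident directions, the PWLS solution is asymptotically no better than the zero function. Hence, in this setting and for $\gamma\ne1$, the deluxe coarse problem is $o(\kappa^{d-1})$ exactly when the discretization fails. Theorem~\ref{t:mult} explains the behaviour of multiplicity scaling when $\kappa h$ is bounded below and $q$ grows faster than $\log\Theta$.

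To our knowledge, neither the asymptotic size of an adaptive BDDC coarse space for a wave problem nor a sharp pollution threshold for PWLS was known. The proofs combine two properties of the PWLS energy. It controls the Helmholtz residual, as in \cite{MW}. It also controls the variation of each single plane wave amplitude, at the price of a factor $q!/(\kappa h)^q$, which matches the approximation error up to $\kappa^{o(1)}$.

Section~2 describes the discretization and proves these two properties. Section~3 recalls the preconditioner and derives local estimates. The number of primal unknowns is analyzed in Section~4 and compared with published computations in Section~5. Section~6 concludes.

\section{Weighted plane wave least squares formulation}

\subsection{Model problem}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a fixed open box and let $\kappa>0$ be constant. We consider
\begin{equation}\label{model}
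-\Delta u-\kappa^2u=0\ \text{ in }\Omega,\qquad(\partial_n+i\kappa)u=g\ \text{ on }\partial\Omega .
\end{equation}

\subsection{Weighted plane wave least squares discretization}

Let $\mathcal T_h$ be a face-to-face mesh of open convex polytopes of diameter at most $h$. For a fixed $\sigma_0>0$, each element $K$ contains a ball of radius $\sigma_0h$, with centre $\bx_K$, and each face contains a $(d-1)$-dimensional ball of that radius. Given unit vectors $\alpha_1,\dots,\alpha_p$, the space $V_p(\mathcal T_h)$ consists of the functions that lie in $\operatorname{span}\{\rme^{i\kappa\alpha_l\cdot\bx}\}$ on each element. With the weights of \cite{PWS}, the PWLS energy is
\[
a(v)=(h^{-1}+\kappa)\Big(\sum_e\int_e\big(|[v]|^2+\kappa^{-2}|[\partial_nv]|^2\big)+\kappa^{-2}\int_{\partial\Omega}|(\partial_n+i\kappa)v|^2\Big),
\]
where $e$ runs over the interior faces and $[\cdot]$ is the jump. We identify Hermitian forms with their quadratic forms. The discrete solution $u_h$ minimizes $a(u-v)$ over $v\in V_p(\mathcal T_h)$.

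\begin{assumption}\label{ass}
We consider a sequence of discretizations with $\kappa\to\infty$, each with an integer $q\ge1$, such that the following holds.

\textup{(A1)} There are polynomials $L_1,\dots,L_p$ of degree at most $q+1$, bounded by $C^q$ on the unit sphere, with $L_l(\alpha_k)=\delta_{lk}$ and $\sum_lT(\alpha_l)L_l=T$ on the sphere for every polynomial $T$ of degree at most $q$.

\textup{(A2)} With $t=\kappa h$ and a fixed $t_0\ge1$,
\[
t\le t_0,\qquad q+|\log t|=o(\log\kappa),\qquad \eps:=\frac{t^q}{q!},\qquad\frac{\log(1/\eps)}{\log\kappa}\to\gamma\in[0,\infty].
\]
\end{assumption}

Condition (A1) holds for the $p=2q+1$ or $p=2q+2$ equispaced directions used in \cite{PWS}. For $d=3$ it holds for the extremal systems of $p=(q+1)^2$ directions \cite{SW}, whose Lagrange polynomials are bounded by one. It implies $p\asymp q^{d-1}$. For fixed $t$ one has $\gamma=\lim q\log\log\kappa/\log\kappa$, so every $\gamma\in[0,\infty]$ occurs.

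We write $X\lesssim X'$ if $X\le\kappa^{o(1)}X'$, where the factor depends only on the sequence and on fixed parameters. Thus $C^q$, $t^{-1}$ and $\log\kappa$ are all $\lesssim1$. Also $\exp(-\log^2\kappa)\le\eps\le\rme^{t_0}$. Constants $c,C$ and the symbol $\asymp$ are uniform along the sequence, and $\kappa$ is always assumed large.

In all proofs we use the variable $\kappa\bx$. The wave number is then $1$, the mesh size is $t$, and the sides of $\Omega$ are of order $\kappa$. After dropping a common factor,
\[
a(v)=\E_\Omega(v)+\int_{\partial\Omega}|(\partial_n+i)v|^2,\qquad \E_G(v)=\sum_e\int_{e\cap G}\big(|[v]|^2+|[\partial_nv]|^2\big).
\]
We write $\|\cdot\|_G$ for the $L^2(G)$ norm and $G^+$ for the $3t_0$-neighbourhood of $G$.

\subsection{Some auxiliary estimates}

For $\theta\in\mathbb C^d$ with $\theta\cdot\theta=1$, put $\varphi_\theta=\rme^{i\theta\cdot\bx}$ and define $\Pi\varphi_\theta\in V_p(\mathcal T_h)$ by
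\[
\Pi\varphi_\theta|_K=\varphi_\theta(\bx_K)\sum_lL_l(\theta)\,\rme^{i\alpha_l\cdot(\bx-\bx_K)} .
\]
We extend $\Pi$ linearly to finite sums. Part (a) below is a simple case of plane wave approximation theory \cite{MHP}. Part (b) limits the growth of coefficients studied in \cite{PHM}.

\begin{lemma}\label{l:loc}
\textup{(a)} On $\overline K$,
\[
|\varphi_\theta-\Pi\varphi_\theta|+|\nabla(\varphi_\theta-\Pi\varphi_\theta)|\le C^q|\theta|^{q+1}\rme^{t_0|\theta|}\,\eps\,|\varphi_\theta(\bx_K)| .
\]
\textup{(b)} If $v=\sum_l\beta_l\varphi_{\alpha_l}$ with $\beta\in\mathbb C^p$, and $e$ is a face of $K$, then
\[
\eps^2|\beta|^2\lesssim\int_e\big(|v|^2+|\partial_nv|^2\big)\lesssim\|v\|_K^2 .
\]
\end{lemma}

\begin{proof}
We use the following fact, which follows from a Legendre expansion on an inscribed cube: the sum of the moduli of the coefficients of a polynomial of degree $N\ge1$ is at most $C^N$ times its $L^2$ norm on the unit ball. A polynomial vanishing on the unit sphere is divisible by $\theta\cdot\theta-1$. Hence we may take $L_l$ harmonic, so that its coefficient sum is at most $C^q$, and the identity in (A1) holds for complex $\theta$.

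(a) Apply this identity to $T(\theta)=(\theta\cdot(\bx-\bx_K))^k$ for $k\le q$. It shows that $\varphi_\theta$ and $\Pi\varphi_\theta$ have the same Taylor polynomial of degree $q$ at $\bx_K$. The remainders obey the stated bound, since $|\theta|\ge1$ and $\sum_l|L_l(\theta)|\le C^q|\theta|^{q+1}$.

(b) Move the origin to the centre of the ball in $e$. This changes $\beta$ only by phases. We have $\beta_l=L_l(-i\nabla)v(0)$. Replace $\partial_n^2$ repeatedly by $-1-\Delta_e$, where $\Delta_e$ is the tangential Laplacian. Then $\beta_l$ is a combination, with coefficient sum at most $C^q$, of tangential derivatives of order at most $q+1$ of $v$ and $\partial_nv$ at $0$.

On $e$ these two functions differ from their Taylor polynomials of degree $N>q$ by at most $|\beta|_1t^{N+1}/(N+1)!$. The fact above, scaled to the ball, gives
\[
|\beta|_1\le C^N\frac{(q+1)!}{t^{q+1}}\Big(t^{(1-d)/2}\big(\|v\|_e+\|\partial_nv\|_e\big)+|\beta|_1\frac{t^{N+1}}{(N+1)!}\Big).
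\]
The coefficient of $|\beta|_1$ on the right is at most $C^N/(N-q)!$. This is below $1/2$ for $N=2q+N_0$ with a large constant $N_0$, and the first inequality follows.

The same argument on the ball in $K$ gives $\eps|\beta|\lesssim\|v\|_K$. Let $T$ be the Taylor polynomial of $v$ of degree $N$ at $\bx_K$. Then $|v-T|+|\nabla(v-T)|\lesssim\eps|\beta|\lesssim\|v\|_K$ on $\overline K$. The fact above gives $|T|+|\nabla T|\lesssim\|T\|_K\lesssim\|v\|_K$ there. This proves the second inequality.
\end{proof}

For a function $0\le\chi\le1$, let $\chi_h=\chi(\bx_K)$ on $K$. Let $\delta_K$ be the largest jump of $\chi_h$ across a face of $K$. Multiplication by $\chi_h$ preserves the discrete space. Since $[\chi_hv]=\chi(\bx_K)[v]+[\chi_h]v|_{K'}$ on $\partial K\cap\partial K'$, and likewise for $\partial_nv$, Lemma~\ref{l:loc}(b) gives
\begin{equation}\label{cut}
\E_G(\chi_hv)^{1/2}\le\E_G(v)^{1/2}+\kappa^{o(1)}\Big(\sum_K\delta_K^2\|v\|_K^2\Big)^{1/2}.
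\end{equation}

\begin{lemma}\label{l:amp}
Let $G$ be open with $G^+\subset\Omega$. Write $v\in V_p(\mathcal T_h)$ as $\sum_l\beta_l(\bx)\varphi_{\alpha_l}$ with piecewise constant $\beta$. Then
\begin{align}
\|\beta(\cdot+s)-\beta\|_G&\lesssim\eps^{-1}\E_{G^+}(v)^{1/2}&&\text{for }|s|\le1,\label{shift}\\
\Big|\int_Gv\,(\Delta+1)\psi\Big|&\lesssim\E_G(v)^{1/2}\|\psi\|_{H^2}&&\text{for }\psi\in H_0^2(G).\label{green}
\end{align}
If $G$ is a box of diameter $R\ge1$ and $\beta_G$ is the mean of $\beta$ on $G$, then
\begin{equation}\label{poin}
\|\beta-\beta_G\|_G\lesssim R\,\eps^{-1}\E_{G^+}(v)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Almost every segment $[\bx,\bx+s]$ crosses $\lesssim1$ faces, and a given face is crossed only for $\bx$ in a set of bounded measure. So \eqref{shift} follows from Lemma~\ref{l:loc}(b) applied to $[v]$. For \eqref{poin}, use
$\|\beta-\beta_G\|_G^2\le|G|^{-1}\int_G\int_G|\beta(\bx)-\beta(\bx')|^2$
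and split $\bx'-\bx$ into $\lceil R\rceil$ equal steps. Estimate \eqref{green} follows from Green's formula and the trace inequality on each element.
\end{proof}

We will combine \eqref{shift} with the elementary bound, valid in any dimension,
\begin{equation}\label{avg}
\int_{|s|\le1}|\rme^{i\omega\cdot s}-1|^2\,ds\ge c\rho^2\qquad\text{if }|\omega|\ge\rho,\quad0<\rho\le1 .
\end{equation}

\begin{lemma}\label{l:tr}
Let $M,M_1,\dots,M_n$ be positive semidefinite forms on $\mathbb C^N$ and let $\tau>0$.

\textup{(a)} If $M\le M_0$ at each coordinate vector, then $M(b)\le\tau M_0|b|^2$ on a subspace of codimension at most $N/\tau$.

\textup{(b)} If $\sum_kM_k\le M$, then for some $k$ we have $M_k\le(\tau/n)M$ on a subspace of codimension at most $N/\tau$.
\end{lemma}

\begin{proof}
In (a) the trace is at most $NM_0$, so at most $N/\tau$ eigenvalues exceed $\tau M_0$. In (b), use $M$ as the inner product on $\mathbb C^N/\ker M$. Some $M_k$ has trace at most $N/n$, and the same count applies.
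\end{proof}

\section{Adaptive BDDC preconditioner}

\subsection{Domain decomposition and local eigenvalue problems}

Fix a Cartesian partition of $\Omega$ into open boxes $D_r$, at least two in each direction. As in \cite{PWS}, the interfaces cut through the elements. We assume that no mesh face lies in a hyperplane of the partition and that each interior vertex of the partition lies inside an element.

An element is \emph{interior} if it meets only one subdomain. It \emph{belongs to} the interface $F$ between $D_r$ and $D_j$ if it meets exactly these two. The remaining elements are \emph{wirebasket} elements, called vertex elements in \cite{PWS}. They carry $\lesssim\kappa^{d-2}$ unknowns, all of which we take as primal.

A subdomain is \emph{floating} if it does not touch $\partial\Omega$. A hyperplane $P$ of the partition is \emph{inner} if it lies between two parallel hyperplanes of the partition. An interface between floating subdomains lies in an inner hyperplane. The symbols $|F|$ and $|P|$ denote the measures of $F$ and $P\cap\Omega$ before rescaling.

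Let $V^{(r)}$ be the plane wave space on the elements meeting $D_r$. Let $a_r$ be the part of $a$ integrated over $\overline D_r$, so that $a=\sum_ra_r$. Let $V_F$ be the plane wave space on the elements belonging to $F$. Then $\dim V_F\lesssim\kappa^{d-1}$.

For $J\in V_F$, let $\bar S^{(r)}(J)$ be the minimum of $a_r$ over all extensions of $J$ to $V^{(r)}$. Let $S^{(r)}(J)$ be the minimum over the extensions that vanish on all other non-interior elements. Given scaling operators with $D^{(r)}+D^{(j)}=\mathrm{Id}$ on $V_F$, the eigenproblem of \cite{PWS,PSWZ} is $A_F^DJ=\lambda B_FJ$, where
\[
A_F^D(J)=S^{(r)}(D^{(j)}J)+S^{(j)}(D^{(r)}J),\qquad B_F=\bar S^{(r)}:\bar S^{(j)} .
\]
Here $(M:M')(J)=\min_{J_1+J_2=J}\{M(J_1)+M'(J_2)\}$ is the parallel sum \cite{AD}. Multiplicity scaling is $D^{(\nu)}=\frac12\mathrm{Id}$. Deluxe scaling is $D^{(\nu)}=(S^{(r)}+S^{(j)})^{-1}S^{(\nu)}$. For every scaling,
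\[
A_F^D\ge A_F:=S^{(r)}:S^{(j)},
\]
with equality for deluxe scaling \cite{PD}.

Let $N_F$ be the number of eigenvalues larger than $\Theta$, infinite ones included. Throughout we assume
\begin{equation}\label{tol}
\Theta_0\le\Theta\le\kappa^{o(1)}\qquad\text{with a fixed }\Theta_0>1,
\end{equation}
which includes the logarithmic tolerance of \cite{PWS}. By the min-max principle, $N_F$ is at most the codimension of any subspace on which $A_F^D\le\Theta B_F$. It is at least the dimension of any subspace on which $A_F^D-\Theta B_F$ is positive definite.

Use coordinates $\bx=(x,y)$ in which $F=\{0\}\times Y$, $Y=\prod_i(0,H_i)$, and $D_j$ lies in $x>0$. Then $|Y|=\kappa^{d-1}|F|$. A \emph{pair} is an element $v=(v_r,v_j)$ of $V^{(r)}\times V^{(j)}$, which we also regard as a function on $D=D_r\cup F\cup D_j$. Its energy is $a(v)=a_r(v_r)+a_j(v_j)$, and its \emph{jump} is $v_j-v_r\in V_F$. It is \emph{clamped} if it vanishes on all non-interior elements not belonging to $F$. The definitions give
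\begin{equation}\label{var}
\begin{aligned}
B_F(J)&=\min\{a(v):\ v\text{ has jump }J\},\\
A_F(J)&=\min\{a(v):\ v\text{ has jump }J\text{ and is clamped}\}.
\end{aligned}
\end{equation}
Let $v$ be clamped with jump $J$, and extend $J$ by zero. Let $\psi\in H^2(D)$ satisfy $(\partial_n+i)\psi=0$ on $\partial D\cap\partial\Omega$. Green's formula on the sets $K\cap D_r$ and $K\cap D_j$ and the trace inequality give
\begin{equation}\label{flux}
\Big|\int_Dv(\Delta+1)\psi-\int_F(\psi\,\partial_xJ-J\,\partial_x\psi)\Big|\le Ct^{-1/2}a(v)^{1/2}\|\psi\|_{H^2(D)} .
\end{equation}

\subsection{BDDC preconditioner}

A \emph{BDDC method} is a choice, for every $F$, of scaling operators and of a dual space $\Delta_F\subset V_F$. The number of primal unknowns on $F$ is the codimension of $\Delta_F$. The adaptive method takes the span of the eigenvectors with $\lambda\le\Theta$.

Let $\widetilde W$ consist of the families $w=(w_r)$ of discrete harmonic functions $w_r\in V^{(r)}$ that agree on wirebasket elements and have jumps $J_F\in\Delta_F$. The form $\tilde a(w)=\sum_ra_r(w_r)$ is definite on $\widetilde W$. Indeed, if it vanishes, then each $w_r$ is a single sum of plane waves by Lemma~\ref{l:loc}(b), and these sums agree at the vertices.

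Let $\widehat W\subset\widetilde W$ be the subspace without jumps. The projection $E_D:\widetilde W\to\widehat W$ takes the value $D^{(r)}w_r+D^{(j)}w_j$ on each interface. The preconditioned Schur complement operator is $\widehat G=E_DE_D^*$, with the adjoint taken in $\tilde a$. Its eigenvalues are at least one, and the largest is $\|E_D\|^2$ \cite{LW,PWS}.

One is an eigenvalue (cf.\ \cite{BS}). Indeed $\dim\ker E_D=\sum_F\dim\Delta_F<\dim\widehat W$, and any vector of $\widehat W$ orthogonal to $\ker E_D$ is fixed by $\widehat G$. Therefore
\begin{equation}\label{cond}
\operatorname{cond}(\widehat G)=\|E_D\|^2 .
\end{equation}
For the adaptive method,
$\tilde a(w-E_Dw)\le2d\sum_FA_F^D(J_F)\le4d^2\Theta\,\tilde a(w)$.
This gives the bound $\operatorname{cond}(\widehat G)\le C\Theta$ of \cite[Theorem 4.1]{PWS}.

\subsection{Estimates on strips and cubes}

A pair is \emph{laterally clamped} on an interval $I$ if it vanishes on every element that meets $I^+\times Y$ and either is cut by $\mathbb R\times\partial Y$ or has a face in it. Its periodic extension in $y$, and also its extension by zero, then has no additional jumps. A clamped pair on floating subdomains has this property.

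We expand functions in Fourier series in $y$, with frequencies $\eta\in\Lambda=\prod_i(2\pi/H_i)\mathbb Z$. For $\PP\subset\Lambda$, let $v_\PP$ be the corresponding part of $v$. With $c_2=2/\pi$ and $c_3=1/(2\pi)$,
\begin{equation}\label{count}
2\,\#\{\eta\in\Lambda:|\eta|\le1\}=c_d|Y|+O(\kappa^{d-2}).
\end{equation}
Let $\pi_I$ act on the $\eta$th Fourier coefficient as the $L^2(I)$ projection onto the solutions of $X''+(1-|\eta|^2)X=0$. Let $\alpha_l'$ be the $y$ component of $\alpha_l$, and write $\E_I=\E_{I^+\times Y}(v)$.

\begin{lemma}\label{l:strip}
Let $|I|\ge1$, let $I^+\times Y$ lie in $D_r$ or in $D_j$, and let $v$ be laterally clamped on $I$.

\textup{(a)} If $0<\rho\le1$ and $|\eta-\alpha_l'|\ge\rho$ for all $\eta\in\PP$ and all $l$, then $\|v_\PP\|_{I\times Y}\lesssim(\rho\eps)^{-1}\E_I^{1/2}$.

\textup{(b)} If $|\eta|\le2$ on $\PP$, then $\|v_\PP-\pi_Iv_\PP\|_{I\times Y}\lesssim|I|^2\E_I^{1/2}$.

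\textup{(c)} Let $|I|=3\ell$, where $\ell$ is a fixed positive power of $\kappa$, and let $I_0$ be the middle third of $I$. If $|\eta|\ge1+1/\ell$ on $\PP$, then $\|v_\PP\|_{I_0\times Y}\lesssim\ell\,\E_I^{1/2}$.
\end{lemma}

\begin{proof}
By lateral clamping, \eqref{shift} holds on $I\times Y$ for shifts in $y$, and \eqref{green} holds for test functions that are periodic in $y$.

(a) The $\eta$th Fourier coefficient of $(\beta_l(\cdot+s)-\beta_l)\varphi_{\alpha_l}$ is $\rme^{i(\eta-\alpha_l')\cdot s}-1$ times that of $\beta_l\varphi_{\alpha_l}$. Apply Parseval's identity, \eqref{avg} and \eqref{shift}, and sum over $l$.

(b) Let $f$ be the complex conjugate of $v_\PP-\pi_Iv_\PP$. Solve $\psi_\eta''+(1-|\eta|^2)\psi_\eta=f_\eta$ with zero Cauchy data at the left end of $I$. Since $f_\eta$ is orthogonal to the homogeneous solutions, the Cauchy data vanish at the right end too.

We have $\|\psi_\eta\|_I\le|I|^2\|f_\eta\|_I$. For $|\eta|\le1$ this holds because the fundamental solution is bounded by $|I|$. For $|\eta|>1$ it follows from $\|\psi_\eta'\|^2\le\|f_\eta\|\|\psi_\eta\|$ and Friedrichs' inequality. Thus $\|\psi\|_{H^2}\le C|I|^2\|f\|$. Now apply \eqref{green} to $\|f\|^2=\int v(\Delta+1)\psi$.

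(c) Let $f=\overline{v_\PP}$ on $I_0\times Y$ and $f=0$ elsewhere. Solve $(\Delta+1)\psi=f$ by convolving $f_\eta$ with $-(2\mu)^{-1}\rme^{-\mu|x|}$, where $\mu^2=|\eta|^2-1\ge2/\ell$. Then $\|\psi\|_{H^2}\le C\ell\|f\|$. At distance at least $\ell/2$ from $I_0$, the $L^2$ norms of $\psi$ and $\partial_x\psi$ are at most $\ell\rme^{-\sqrt\ell/2}\|f\|$. Cut $\psi$ off smoothly in that region and apply \eqref{green}. This gives
\[
\|f\|\lesssim\ell\,\E_I^{1/2}+\ell\rme^{-\sqrt\ell/2}\|v\|_{I\times Y}.
\]
Summing $O(\kappa)$ unit shifts of the extension by zero gives $\|v\|_{I\times Y}\lesssim\kappa\eps^{-1}\E_I^{1/2}$. Since $\eps^{-1}\le\exp(\log^2\kappa)$, the claim follows.
\end{proof}

The next proof iterates over nested cubes, a device familiar from \cite{BH}. Here $nQ$ is the concentric dilate of $Q$.

\begin{lemma}\label{l:cube}
Let $\gamma<1$, and let $Q$ be a cube of side $R\ge\eps^{-1}+\log^2\kappa$ with $4Q\subset D_r$. On a subspace of $V^{(r)}$ of codimension $\lesssim\eps^{1-d}$,
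\[
\|v\|_Q\lesssim R\,\E_{4Q}(v)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\E=\E_{4Q}(v)$. Impose the $p$ conditions $\beta_{3Q}=0$. Then \eqref{poin} gives $\|\beta\|_{3Q}\lesssim R\eps^{-1}\E^{1/2}$.

Let $n=\lceil\log_2\kappa\rceil$. Choose cutoffs $0\le\chi_0,\dots,\chi_n\le1$ supported in $2Q$, with $\chi_0=1$ on $Q$, $\chi_{k+1}=1$ on $\operatorname{supp}\chi_k$, and first and second derivatives bounded by $Cn/R$. Expand $\chi_kv$ in Fourier series on $3Q$. Put $\rho=(\eps R)^{-1}\le1$ and $\sigma=C_1n/R$. We split the frequencies $\xi$ into three classes.

\emph{Class 1: $|\xi-\alpha_l|\ge\rho$ for all $l$.} For $|s|\le1$ we have $\|(\chi_k\beta)(\cdot+s)-\chi_k\beta\|\lesssim\eps^{-1}\E^{1/2}$. As in Lemma~\ref{l:strip}(a), this part of $\chi_kv$ has norm $\lesssim(\rho\eps)^{-1}\E^{1/2}=R\E^{1/2}$.

\emph{Class 2: the other $\xi$ with $||\xi|-1|\ge\sigma$.} Let $f$ be the conjugate of this part and let $\psi$ be the trigonometric polynomial with the same frequencies and $(\Delta+1)\psi=f$. Since $|\xi|\le2$, we have $\|\psi\|_{H^2}\le C\sigma^{-1}\|f\|$. By \eqref{green},
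\[
\|f\|^2=\int v(\Delta+1)(\chi_k\psi)-\int v\,(2\nabla\chi_k\cdot\nabla\psi+\psi\Delta\chi_k)
\le\Big(\kappa^{o(1)}R\E^{1/2}+\frac C{C_1}\|\chi_{k+1}v\|\Big)\|f\| .
\]
We fix $C_1=2C$.

\emph{Class 3: all remaining $\xi$.} There are at most $Cp(1+\rho R)^{d-1}(1+\sigma R)\lesssim\eps^{1-d}$ of them. We require these coefficients of $\chi_kv$ to vanish for every $k<n$.

It follows that $\|\chi_kv\|\le\kappa^{o(1)}R\E^{1/2}+\frac12\|\chi_{k+1}v\|$. Iterate, and use $2^{-n}\le\eps$ and $\|\chi_nv\|\lesssim R\eps^{-1}\E^{1/2}$.
\end{proof}

\section{Analysis of the number of primal unknowns}

Assumption~\ref{ass} and \eqref{tol} are in force throughout this section.

\subsection{Upper bounds}

Choose a minimizer $v=v(J)$ for $B_F(J)$ in \eqref{var} that depends linearly on $J$, and write $B=B_F(J)=a(v)$. Linear conditions on $v$ are then linear conditions on $J$. Under suitable conditions we will turn $v$ into a clamped pair with the same jump and almost the same energy.

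\begin{lemma}\label{l:up1}
If $\gamma>1/2$, then for deluxe scaling and every interface,
\[
N_F\le c_d\kappa^{d-1}|F|+\kappa^{d-1-1/50+o(1)} .
\]
\end{lemma}

\begin{proof}
Put $\ell=\kappa^{1/50}$ and $m=\ell^9$. Call a number of conditions \emph{negligible} if it is $\lesssim\kappa^{d-1}/\ell$.

\emph{Step 1: two windows with little energy.} Require $v$ to be laterally clamped on $(-m,m)$. These are $\lesssim\kappa^{d-2}m$ conditions, which is negligible. Consider the intervals $\pm(4k\ell,4k\ell+\ell)$ for $1\le k\le\ell^4$. Their concentric triples stay disjoint after enlargement by $3t_0$. By Lemma~\ref{l:tr}(b) with $\tau=\ell$, there is a $k$ such that, after negligibly many conditions, the energy of $v$ in both enlarged triples is at most $2\ell^{-3}B$. Denote the two intervals by $I_-$ and $I_+$.

\emph{Step 2: matching the propagating modes.} Split $\Lambda$ into
\[
\PP=\{|\eta|\le1-1/\ell,\ \min_l|\eta-\alpha_l'|\ge1/\ell\},\qquad\mathcal H=\{|\eta|\ge1+1/\ell\},
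\]
and a remainder $\mathcal R$, whose cardinality is negligible. Continue $\pi_{I_-}v_\PP$ to the exact solution
\[
Z=|Y|^{-1/2}\sum_{\eta\in\PP}\big(b_\eta^+\rme^{i\mu_\eta x}+b_\eta^-\rme^{-i\mu_\eta x}\big)\rme^{i\eta\cdot y},\qquad\mu_\eta=\sqrt{1-|\eta|^2}\ge\ell^{-1/2}.
\]
Impose the $2\#\PP$ conditions $\pi_{I_+}v_\PP=Z$, and the negligibly many conditions $\pi_{I_\pm}v_{\mathcal R}=0$. By Lemma~\ref{l:strip}(b),(c),
\begin{equation}\label{win}
\|v-Z\|_{I_\pm\times Y}^2\lesssim\ell^4\ell^{-3}B=\ell B .
\end{equation}

\emph{Step 3: the size of $Z$.} Since $\mu_\eta\ge\ell^{-1/2}$, any solution of the above form satisfies $\|Z\|_{I\times Y}^2\asymp|I||b|^2$ whenever $|I|\ge\ell$. Let $I'=(-m,-\ell)$, which contains $I_-$. Let $Z'=\pi_{I'}v_\PP$, with coefficients $b'$. Lemma~\ref{l:strip}(a) gives
\[
m|b'|^2\lesssim\ell^2\eps^{-2}B .
\]
Since $Z-Z'=\pi_{I_-}(v_\PP-Z')$ on $I_-\times Y$, Lemma~\ref{l:strip}(b) on $I'$ gives $\ell|b-b'|^2\lesssim m^4B$. As $\eps^2\le\kappa^{-1}=\ell^{-50}$,
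\[
\eps^2|b|^2\lesssim(\ell^{-7}+\eps^2\ell^{35})B\lesssim\ell^{-7}B .
\]

\emph{Step 4: subtracting $Z$.} Let $z=\Pi Z$ and $G=(-5\ell^5,5\ell^5)\times Y$. By Lemma~\ref{l:loc}(a), the form $b\mapsto\E_G(z)+\|z-Z\|_G^2$ is $\lesssim\eps^2\ell^5$ at each coordinate vector. By Lemma~\ref{l:tr}(a) with $\tau=\ell$, negligibly many conditions ensure
\begin{equation}\label{zz}
\E_G(z)+\|z-Z\|_G^2\lesssim\eps^2\ell^6|b|^2\lesssim B/\ell .
\end{equation}
We also require $z$ to be laterally clamped on $(-m,m)$, which is again negligible.

Let $\chi(x)$ be continuous and linear on the middle thirds of $I_\pm$, equal to one between these thirds and zero beyond them. The pair $w=\chi_h(v_r-z,v_j-z)$ is clamped, has jump $J$ and has no energy on $\partial\Omega$. By \eqref{cut}, \eqref{win} and \eqref{zz},
\[
a(w)^{1/2}\le B^{1/2}+\E_G(z)^{1/2}+\kappa^{o(1)}\ell^{-1}\|v-z\|_{(I_-\cup I_+)\times Y}\le\big(1+\kappa^{o(1)}\ell^{-1/2}\big)B^{1/2}.
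\]
Hence $A_F\le\Theta_0B_F$ on a subspace whose codimension is at most $2\#\PP$ plus a negligible number. Now use \eqref{count}.
\end{proof}

\begin{lemma}\label{l:up2}
If $\gamma<1$, then $N_F\le\kappa^{d-2+\gamma+o(1)}$ for deluxe scaling and every interface.
\end{lemma}

\begin{proof}
Fix $0<\delta<(1-\gamma)/2$. Put $R_0=\kappa^{2\delta}/\eps$ and $\varrho(y)=\operatorname{dist}(y,\partial Y)$ for $y\in Y$. Choose a constant $c_*\le1/4$ such that $\{|x|\le4c_*\varrho\}\subset D$. Let $0\le\zeta\le1$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Set $\chi=\zeta(|x|/(c_*\varrho))$ where $\varrho\ge R_0$, and $\chi=0$ elsewhere.

Require $v$ to vanish on the elements within distance $2t_0$ of
\[
\{\varrho=R_0,\ |x|\le R_0\}\cup\{x=0,\ \varrho\le R_0\}.
\]
These are $\lesssim\kappa^{d-2}R_0$ conditions. Then $\chi_hv$ is clamped, has jump $J$ and has no energy on $\partial\Omega$. The discontinuity of $\chi$ does not contribute to \eqref{cut}. The elements that do contribute have $\delta_K\le C/\varrho$ and lie in
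\[
U=\{\varrho\ge R_0/2,\ \ c_*\varrho/2\le|x|\le3c_*\varrho\}.
\]

For each of the $O(\log\kappa)$ values $s=2^kR_0/2$, cover $U\cap\{s\le\varrho<2s\}$ by grid cubes $Q$ of side $R=\kappa^{-\delta}s$. Their number is at most
\[
C\kappa^{d-2}s^2R^{-d}\le C\kappa^{d-2+3\delta}\eps^{d-2}.
\]
The cubes $4Q$ lie in $D_r$ or $D_j$ and have bounded overlap for each $s$. Impose the conditions of Lemma~\ref{l:cube} on all these cubes. In total we have imposed $\lesssim\kappa^{d-2+3\delta}/\eps$ conditions, and
\[
\sum_K\delta_K^2\|v\|_K^2\lesssim\sum_s\sum_Qs^{-2}R^2\E_{4Q}(v)\lesssim\kappa^{-2\delta}B .
\]
By \eqref{cut}, $A_F(J)\le(1+o(1))B$. Since $\delta$ can be arbitrarily small, the lemma follows.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{l:low1}
Let $\gamma>1$, let $\delta\in(0,1)$ be fixed, and let $P$ be an inner hyperplane. Suppose that the spaces $\Delta_F$, $F\subset P$, have total codimension at most $(1-\delta)c_d\kappa^{d-1}|P|$. Then there is $w\in\widetilde W$ with jumps only on $P$ such that
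\[
\tilde a(w)\lesssim\kappa^d\eps^2,\qquad\sum_{F\subset P}A_F(J_F)\gtrsim\kappa^{d-2}.
\]
\end{lemma}

\begin{proof}
In this proof we write $\Omega=(0,H)\times Y$ with $Y=\prod_i(0,H_i)$, and $P=\{x=x_0\}$. Thus $|Y|=\kappa^{d-1}|P|$.

\emph{Step 1: separated solutions.} Fix a small $\delta'>0$. Consider the $k\in\mathbb N^{d-1}$ for which $\eta^0_k=(\pi k_i/H_i)_i$ has all components at least $\delta'$ and length at most $1-\delta'$. For $\delta'$ small, twice their number is at least $(1-\delta/2)c_d|Y|$.

By the contraction principle, the equation
\[
\eta H_i=\pi k_i+2i\operatorname{artanh}\eta
\]
has a solution $\eta=\pi k_i/H_i+O(\kappa^{-1})$. Its real and imaginary parts are positive. The function $\sin(\eta y_i-i\operatorname{artanh}\eta)$ satisfies the homogeneous impedance condition at both ends of $(0,H_i)$. Let $U_k(y)$ be the product of these functions over $i$, and let $\eta_k$ be the vector of the roots. Integration by parts and direct integration give, without complex conjugation,
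\[
\int_YU_kU_{k'}=\nu_k\delta_{kk'},\qquad|\nu_k|\asymp\kappa^{d-1}.
\]

Let $\mu=\mu_k=(1-\eta_k\cdot\eta_k)^{1/2}$. Then $\operatorname{Re}\mu\ge c$ and $-C/\kappa\le\operatorname{Im}\mu\le0$. The functions
\[
X_k^-(x)=\mu\cos\mu x+i\sin\mu x,\qquad X_k^+(x)=X_k^-(H-x)
\]
satisfy the homogeneous impedance condition at $x=0$ and at $x=H$, respectively. Their Wronskian is
\[
W_k=X_k^-(X_k^+)'-(X_k^-)'X_k^+=\frac\mu{2i}\big((1+\mu)^2\rme^{i\mu H}-(1-\mu)^2\rme^{-i\mu H}\big).
\]
Since $\operatorname{Im}\mu\le0$, we have $|W_k|\ge2|\mu|\operatorname{Re}\mu\ge c$. Each $X_k^\pm U_k$ is a sum of $2^d$ multiples of functions $\varphi_\theta$ with $|\theta|\le2$, and each summand is bounded on $\Omega$. By Lemma~\ref{l:loc}(a), $\Pi$ approximates it and its gradient with error $\lesssim\eps$.

\emph{Step 2: choice of coefficients.} For a vector $b=(b_k^\pm)$ put $u^\pm=\sum_kb_k^\pm X_k^\pm U_k$. Let $w_r=\Pi u^-$ on the subdomains to the left of $P$ and $w_r=\Pi u^+$ on those to the right. Put $J=\Pi(u^+-u^-)$ and $f=J-(u^+-u^-)$. Define also
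\[
Z=\sum_k\frac{|\nu_kW_k|}{\nu_kW_k}\big(\overline{b_k^+}X_k^-+\overline{b_k^-}X_k^+\big)U_k .
\]
Require that $J$ vanish on the wirebasket elements cut by $P$, and that its restriction $J_F$ lie in $\Delta_F$ for each $F\subset P$. These conditions leave a space of dimension at least $\delta c_d|Y|/3$. The form
\[
M(b)=\frac{\tilde a(w)}{\kappa^d\eps^2}+\frac{\|f\|_P^2+\|\partial_xf\|_P^2}{\kappa^{d-1}\eps^2}+\frac{\|Z\|_{H^2(\Omega)}^2}{\kappa^d}+\frac{\|Z\|_P^2+\|\partial_xZ\|_P^2}{\kappa^{d-1}}
\]
is $\lesssim1$ at each coordinate vector. By Lemma~\ref{l:tr}(a) with a large constant $\tau$, the space contains a unit vector $b$ with $M(b)\lesssim1$.

\emph{Step 3: the flux through $P$.} For this $b$, orthogonality gives
\[
\Big|\int_P(Z\partial_xJ-J\partial_xZ)\Big|\ge\sum_k|\nu_kW_k|\big(|b_k^+|^2+|b_k^-|^2\big)-\kappa^{d-1+o(1)}\eps\ge c\kappa^{d-1}.
\]
The function $Z$ solves the Helmholtz equation and satisfies the impedance condition on $(0,H)\times\partial Y$. Since $P$ is inner, the adjacent subdomains do not touch $x=0$ or $x=H$. So \eqref{flux} applies with $\psi=Z$ to the minimizers for $A_F(J_F)$. Summing over $F\subset P$ yields
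\[
\kappa^{d-1}\lesssim\kappa^{d/2}\Big(\sum_{F\subset P}A_F(J_F)\Big)^{1/2}.
\]
Finally, replace each $w_r$ by its discrete harmonic extension. This keeps the jumps and does not increase $\tilde a(w)$.
\end{proof}

\begin{remark}\label{r:outer}
Suppose that $P$ has a parallel hyperplane of the partition only on its right. Take $b^-=0$. Then $Z$ also satisfies the impedance condition at $x=0$, and the same proof gives the lemma with $c_d/2$ in place of $c_d$. The other side is symmetric.
\end{remark}

For $\gamma\le1$ we use short beams that enter $D_j$ through $F$ and leave through an adjacent interface.

\begin{lemma}\label{l:low2}
Let $0<\gamma\le1$ and let $F$ separate two floating subdomains. Then $N_F\ge\kappa^{d-2+\gamma-o(1)}$ for every scaling.
\end{lemma}

\begin{proof}
Fix $0<\delta<\gamma/8$ and put
\[
\rho=\kappa^{-\delta},\qquad m=\kappa^{\gamma-\delta},\qquad R=\kappa^{\gamma-6\delta},\qquad R_1=\kappa^{-\delta}R .
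\]
We describe the case $d=3$, with $R_2=\kappa^{1-\delta}$. For $d=2$, omit the coordinate $y_2$ and put $R_2=1$.

\emph{Step 1: beams.} Tile the frequency box $(-0.6,-0.5)\times(0,0.1)$ by cells of size $R_1^{-1}\times R_2^{-1}$. Discard incomplete cells and those within distance $\rho$ of some $\alpha_l'$. At least $cR_1R_2\ge c\kappa^{d-2+\gamma-8\delta}$ cells remain. Let $\PP$ be the set of points of $\Lambda$ in them. For the $k$th cell put
\[
u_k=|Y|^{-1/2}\sum_{\eta\in\Lambda}g_k(\eta)\,\rme^{i\mu_\eta x+i\eta\cdot(y-y^*)},\qquad\mu_\eta=\sqrt{1-|\eta|^2},\quad y^*=(R,H_2/2).
\]
Here $g_k$ is a fixed smooth bump, rescaled to be supported in the cell and normalized by $\sum_\eta|g_k(\eta)|^2=1$. A cell contains $\asymp|Y|/(R_1R_2)$ lattice points. Hence $\Pi$ approximates $u_k$ and its gradient with error $\lesssim\eps(R_1R_2)^{-1/2}$.

Apply Poisson summation. The gradient of the phase is $y-y^*-x\eta/\mu_\eta$ modulo the periods, and $-\eta_1/\mu_\eta\in[1/2,4/5]$. For $|x|\le4R$, the beam and its gradient are $O(\kappa^{-N})$ for every $N$, unless, modulo the periods,
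\begin{equation}\label{tube}
|y_1-R+sx|\le R/4\ \text{ for some }s\in[1/2,4/5],\qquad|y_2-H_2/2|\le H_2/4 .
\end{equation}
Indeed, if one of these conditions fails, each integration by parts in the corresponding $\eta_i$ gains a factor $O(\kappa^{-\delta})$.

\emph{Step 2: $B_F$ is small.} Let $u=\sum_kb_ku_k$ and
\[
G=\{x<3R,\ y_1<2R,\ |y_2-H_2/2|<H_2/3\}.
\]
Put $v_r=0$. Put $v_j=\Pi u$ on the elements with $\bx_K\in G$, and $v_j=0$ on the others. Let $J$ be the jump of this pair.

By \eqref{tube}, the beams are $O(\kappa^{-N})$ near $\partial G\cap D_j^+$, on $F\setminus G$, and near $\partial F$. The side $y_1=0$ of $D_j$ is an interface, so it contributes no boundary term. Consequently the form
\[
M(b)=a(v)+\|J-u\|_F^2+\|\partial_x(J-u)\|_F^2
\]
is $\lesssim\eps^2R^2\kappa^{d-2}/(R_1R_2)\lesssim\kappa^{-\gamma-4\delta}$ at each coordinate vector. By Lemma~\ref{l:tr}(a), on a subspace of at least half the dimension,
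\begin{equation}\label{Bsmall}
B_F(J)\le M(b)\lesssim\kappa^{-\gamma-4\delta}|b|^2 .
\end{equation}

\emph{Step 3: $A_F$ is larger.} Take $b$ in this subspace and let $w$ be the minimizer for $A_F(J)$. Use \eqref{flux} with $\psi=\zeta(x/m)\bar u$, where $\zeta\in C_c^\infty(-1,1)$ equals one on $[-1/2,1/2]$. The integral over $F$ has modulus at least $c|b|^2$, by Parseval's identity and \eqref{Bsmall}. Moreover $\|\psi\|_{H^2}\le Cm^{1/2}|b|$.

The function $(\Delta+1)\psi$ has norm at most $Cm^{-1/2}|b|$. It is supported in $m/2\le|x|\le m$ and pairs only with $w_\PP$. Lemma~\ref{l:strip}(a) therefore gives
\[
|b|\lesssim\big(m^{1/2}+m^{-1/2}(\rho\eps)^{-1}\big)A_F(J)^{1/2}\lesssim\kappa^{2\delta}m^{1/2}A_F(J)^{1/2}.
\]
Thus $A_F^D(J)\ge A_F(J)\gtrsim\kappa^{-\gamma-3\delta}|b|^2$. In particular $b\mapsto J$ is injective. By \eqref{Bsmall} and \eqref{tol}, $A_F^D-\Theta B_F$ is positive definite on its image. Hence $N_F\ge c\kappa^{d-2+\gamma-8\delta}$, and $\delta$ is arbitrary.
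\end{proof}

\subsection{The Weyl law and its optimality}

The four lemmas give our main result.

\begin{theorem}\label{t:weyl}
Under Assumption~\ref{ass} and \eqref{tol}, the adaptive BDDC algorithm with deluxe scaling satisfies the following, with $c_2=2/\pi$ and $c_3=1/(2\pi)$.

\textup{(a)} On every interface, $N_F\le(c_d+o(1))\kappa^{d-1}|F|$ and $N_F\le\kappa^{d-2+\min(\gamma,1)+o(1)}$.

\textup{(b)} If $\gamma>1$ and $F$ lies in an inner hyperplane, then
\[
N_F=(c_d+o(1))\,\kappa^{d-1}|F| .
\]

\textup{(c)} If $0<\gamma\le1$ and $F$ separates two floating subdomains, then
\[
N_F=\kappa^{d-2+\gamma+o(1)} .
\]
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{l:up1} and~\ref{l:up2}. Part (c) follows from (a) and Lemma~\ref{l:low2}.

For (b), let $P\supset F$ be the inner hyperplane. Suppose that the sum of $N_{F'}$ over $F'\subset P$ is at most $(1-\delta)c_d\kappa^{d-1}|P|$ along a subsequence. The function $w$ of Lemma~\ref{l:low1} then satisfies
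\[
\kappa^{d-2}\lesssim\sum_{F'\subset P}A_{F'}(J_{F'})\le\Theta\sum_{F'\subset P}B_{F'}(J_{F'})\le\Theta\,\tilde a(w)\lesssim\kappa^d\eps^2 .
\]
This contradicts $\gamma>1$. So the sum is at least $(c_d-o(1))\kappa^{d-1}|P|$. Each of its finitely many terms obeys (a), and (b) follows.
\end{proof}

\begin{theorem}\label{t:opt}
Let Assumption~\ref{ass} hold with $\gamma>1$, and fix $\delta\in(0,1)$. Consider any BDDC method as in Section~3.2, with arbitrary scalings and dual spaces. If it has at most $(1-\delta)c_d\kappa^{d-1}|P|$ primal unknowns on the interfaces of some inner hyperplane $P$, then
\[
\operatorname{cond}(\widehat G)\ge\kappa^{-o(1)}(\kappa\eps)^{-2}.
\]
For finite $\gamma$ the right-hand side is $\kappa^{2(\gamma-1)-o(1)}$.
\end{theorem}

\begin{proof}
Take $w$ from Lemma~\ref{l:low1}. Each subdomain has at most one interface in $P$, so
\[
\tilde a(w-E_Dw)=\sum_{F\subset P}A_F^D(J_F)\ge\sum_{F\subset P}A_F(J_F)\gtrsim(\kappa\eps)^{-2}\tilde a(w).
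\]
Now use $\|E_D\|\ge\|\mathrm{Id}-E_D\|-1$ and \eqref{cond}.
\end{proof}

\subsection{The pollution threshold}

Part (a) of the next theorem follows from the known error analysis. Part (b) shows that its resolution condition cannot be weakened on any admissible mesh.

\begin{theorem}\label{t:acc}
Let Assumption~\ref{ass} hold, and let the solution of \eqref{model} be $u=\rme^{i\kappa\theta\cdot\bx}$ with a real unit vector $\theta$.

\textup{(a)} If $\gamma>1$, then $\|u-u_h\|_\Omega/\|u\|_\Omega\to0$, uniformly in $\theta$.

\textup{(b)} If $\gamma<1$, then $\|u-u_h\|_\Omega/\|u\|_\Omega\ge1-o(1)$, uniformly over all $\theta$ with $\min_l|\theta-\alpha_l|\ge1/\log\kappa$. These directions fill the unit sphere up to a set of measure $o(1)$.
\end{theorem}

\begin{proof}
For convex $\Omega$, the duality estimate of \cite{MW}, in the form \cite[Lemma 1(i)]{HMP}, states that piecewise smooth, piecewise Helmholtz solutions satisfy
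\begin{equation}\label{dual}
\|v\|_\Omega\le C\kappa(1+t^{-1})^{1/2}a(v)^{1/2}
\end{equation}
in the rescaled variables. Since $a(u-u_h)\le a(u-\Pi u)\lesssim\kappa^d\eps^2$, the relative error is $\lesssim\kappa\eps$. This proves (a).

For (b), let $\chi=\big(1-\eps(\operatorname{dist}(\bx,\partial\Omega)-t_0)_+\big)_+$. The function $\chi_h\Pi u$ is supported on $\lesssim\kappa^{d-1}/\eps$ elements. Its jumps and its boundary residual are $\lesssim\eps$ pointwise. Therefore
\[
\E_\Omega(u_h)\le a(u-u_h)\le a(u-\chi_h\Pi u)\lesssim\kappa^{d-1}\eps .
\]
Write $u_h=\sum_l\beta_l\varphi_{\alpha_l}$. Let $0\le\phi\le1$ be the rescaling of a fixed smooth function with compact support in the original box. Let $G$ be a box containing $(\operatorname{supp}\phi)^+$ with $G^+\subset\Omega$.

Put $\omega=\alpha_l-\theta$, $s=\omega/|\omega|$ and $f=\phi(\beta_l-\beta_{l,G})$. Since $1/\log\kappa\le|\omega|\le2$, we have $|\rme^{i\omega\cdot s}-1|\gtrsim1$. By \eqref{shift} and \eqref{poin},
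\[
\Big|\int f\rme^{i\omega\cdot\bx}\Big|\lesssim\|f(\cdot+s)-f\|_{L^1}\lesssim\kappa^{d/2}\eps^{-1}\E_\Omega(u_h)^{1/2}\lesssim\kappa^d(\kappa\eps)^{-1/2}.
\]
The mean $\beta_{l,G}$ is bounded by a power of $\kappa$, by \eqref{dual} and Lemma~\ref{l:loc}(b). The integral $\int\phi\,\rme^{i\omega\cdot\bx}$ decays faster than every power. Summing over $l$ and using $\gamma<1$, we get $\int\phi u_h\bar u=o(\kappa^d)$. Hence
\[
\|u-u_h\|_\Omega\|u\|_\Omega\ge\Big|\int\phi(u-u_h)\bar u\Big|\ge\int\phi-o(\kappa^d).
\]
We can choose $\int\phi/\|u\|_\Omega^2$ arbitrarily close to one, which proves the estimate. The excluded directions have measure at most $C(q/\log\kappa)^{d-1}=o(1)$.
\end{proof}

\begin{remark}
If $\kappa h$ and $p$ are both kept fixed, then $\gamma=0$. In two dimensions the deluxe algorithm then has condition number at most $C\Theta$ and only $\kappa^{o(1)}$ primal unknowns. This apparent scalability comes from numerical dissipation: by Theorem~\ref{t:acc}(b), the system being solved no longer approximates \eqref{model}.
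\end{remark}

\subsection{Multiplicity scaling}

\begin{theorem}\label{t:mult}
In addition to Assumption~\ref{ass} and \eqref{tol}, let $\kappa h$ be bounded below and let $\log\Theta=o(q)$. Let $F$ separate two floating subdomains. Then multiplicity scaling gives $N_F\ge c\dim V_F$, whereas deluxe scaling gives $N_F\le Cp^{-1}\dim V_F$.
\end{theorem}

The hypotheses force $q\to\infty$. They hold for fixed $\kappa h$, $\gamma>0$ and $\Theta=O(\log\kappa)$.

\begin{proof}
The number of elements belonging to $F$ is $\asymp\kappa^{d-1}$. So the deluxe bound follows from Theorem~\ref{t:weyl}(a).

For a fixed $r_0>0$, each such element contains an axis-parallel cube of side $r_0$ lying in $x\ge r_0$ or in $x\le-r_0$. By symmetry, assume the first case for at least half of the elements. On each of these use the evanescent waves
\[
\varphi_\theta=\rme^{\mu x+i\eta\cdot y},\qquad\eta\in(2\pi/r_0)\mathbb Z^{d-1},\quad sq\le|\eta|\le2sq,\quad\mu=\sqrt{|\eta|^2-1}.
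\]
By Lemma~\ref{l:loc}(a) and $q^q/q!\le\rme^q$, the approximation error is at most $Cq(Cs)^q$ for $s\le1$. We fix $s>0$ so small that this is at most one. There are at least $cq^{d-1}\ge cp$ such waves per element.

Let $J=\sum_{K,\eta}b_{K,\eta}(\Pi\varphi_\theta)|_K$. The waves are orthogonal on the cube and have modulus at least $\rme^{cq}$ there. Hence $\|J\|_D^2\ge\rme^{cq}|b|^2$. On $\overline K\cap\{x\le0\}$ we have $|J|+|\nabla J|\le q^C|b_K|$. Extending $J$ by zero, we find
\[
B_F(J)\le S^{(r)}(J)\le q^C|b|^2\le\rme^{-cq}\|J\|_D^2 .
\]

Now let $I=(-t_0,t_0)$ and $\PP=\{\eta\in\Lambda:|\eta|\le2\}$. Impose the $O(\kappa^{d-1})$ conditions $\pi_IJ_\PP=0$. The constructions in Lemma~\ref{l:strip}(b),(c), used for $|\eta|\le2$ and $|\eta|>2$ respectively, give $\psi$ with $(\Delta+1)\psi=\bar J$ and $\|\psi\|_{H^2(\mathbb R\times Y)}\le C\|J\|_D$.

Let $v$ be the pair formed by the minimizers for $S^{(r)}(J)$ and $S^{(j)}(J)$. It is clamped, has jump zero, and equals $J$ on the elements belonging to $F$. By \eqref{flux},
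\[
\|J\|_D^2\le Ca(v)=4CA_F^D(J).
\]
Since $\log\Theta=o(q)$, the form $A_F^D-\Theta B_F$ is positive definite on a space of dimension at least $(cp-C)\kappa^{d-1}\ge c'\dim V_F$.
\end{proof}

\section{Comparison with numerical results}

We have not run new experiments, but the theorems can be compared with \cite[Table 2]{PWS}. There $\Omega=(0,2)\times(0,1)$ is divided into $4\times4$ subdomains and the medium is constant. The inner lines have total length $3$ and the other lines total length $6$. For $\gamma>1$, Theorem~\ref{t:weyl} and Remark~\ref{r:outer} give, for deluxe scaling,
\[
(12-o(1))\frac\kappa\pi\le\sum_FN_F\le(18+o(1))\frac\kappa\pi .
\]
Table~\ref{tab} lists the three highest frequencies of \cite{PWS}, where the reported relative errors are below $5\times10^{-3}$.

\begin{table}[ht]
\centering
\caption{Primal unknowns reported in \cite[Table 2]{PWS}, and the leading term of the upper bound.}\label{tab}
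\begin{tabular}{|c|c|c|c|c|}\hline
$\kappa$&$p$&$18\kappa/\pi$&deluxe&multiplicity (share of interface)\\\hline
$80\pi$&14&1440&1608&7710 (79\%)\\
$160\pi$&14&2880&2869&16686 (79\%)\\
$320\pi$&15&5760&5444&36630 (80\%)\\\hline
\end{tabular}
\end{table}

Between consecutive rows the deluxe count grows by $15.8$ and $16.1$ per unit of $\kappa/\pi$. Both values lie in the predicted range. The share selected by multiplicity scaling is nearly constant, in agreement with Theorem~\ref{t:mult}. Since our remainder terms are asymptotic, this is a consistency check only.

\section{Conclusions}

For a constant wave number, a fixed Cartesian partition of a box, and under Assumption~\ref{ass} and \eqref{tol}, we have determined the size of the adaptive BDDC coarse problem for PWLS. Above the pollution threshold, deluxe scaling selects $(c_d+o(1))\kappa^{d-1}$ primal unknowns per unit measure of an inner hyperplane. Any BDDC method that saves a fixed fraction of them has a condition number growing at least polynomially. Below the threshold the coarse problem is smaller by a power of $\kappa$, and the discrete solution fails for most incident directions. The growth of the coarse problem observed in \cite{PWS} is thus the price of accuracy, and better constraints or scalings cannot remove it.

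Several cases remain open. We have not found the constant or decided the accuracy at $\gamma=1$. On hyperplanes with a parallel hyperplane on one side only, our bounds leave a factor of two. Variable wave numbers, a growing number of subdomains and orders $q\ge c\log\kappa$ are not covered.

\end{document}
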